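# On error estimates for elliptic control problems of semi-infinite type: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the a priori error estimates of Merino, Neitzel and Tröltzsch for linear-quadratic elliptic control problems on a convex polygon, with finitely many control parameters and pointwise state constraints on a compact interior set. For Hölder regular data, linear finite elements on quasi-uniform meshes, and under a Slater condition, the control error is of order $h\sqrt{|\log h|}$. It is of order $h^2|\log h|$ if as many constraints are strongly active as there are controls. Both orders follow from one inequality, obtained by testing the continuous optimality system with the error. The original assumptions on the finiteness of the active set, on the Hessian of the optimal state, and on the regularity of a matrix of point values are not needed.

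**Keywords:** elliptic optimal control, state constraints, semi-infinite programming, finite elements, a priori error estimates

**AMS Subject Classification:** 49M25, 49N10, 65N30, 90C34

## 1. Introduction

This paper is concerned with the finite element approximation of linear-quadratic elliptic control problems in which the control is a vector in $\mathbb R^M$ and the state is bounded pointwise on a compact set $K$ inside the domain. Such problems are semi-infinite programs whose data are known only up to a discretization error. The question is whether the optimal control inherits the accuracy $h^2|\log h|$ with which the states are computed on $K$.

Merino, Neitzel and Tröltzsch [1] answered this question as follows. Under a Slater condition, the control error is of order $h\sqrt{|\log h|}$. Their main result, [1, Theorem 3.23], gives the order $h^2|\log h|$ under four further assumptions:

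- (a) the optimal state is active in finitely many points, all interior to $K$;
- (b) its Hessian is negative definite in these points;
- (c) exactly $M$ state and control constraints are strongly active;
- (d) a square matrix $Y$ of point values of the basis states is regular.

Their proof locates the active points of the discrete state. It uses the implicit function theorem, Taylor expansions, and weak* limits of discrete multipliers. We refer to [2] for finitely many state constraints, to [3] for a related setting, to [4] for numerical methods based on these estimates, and to [5, 6] for control functions.

Our argument uses the discrete state constraint only at the active points of the *continuous* problem. There, the error in the state has a one-sided bound. The multiplier rule turns this into a two-sided bound, namely

$$
\frac\kappa2|\bar u^h-\bar u|^2+p(\bar u^h-\bar u)\le c\,h^2|\log h|,
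$$

where $\kappa>0$ is the regularization parameter and $p$ is a seminorm on $\mathbb R^M$ determined by a Lagrange multiplier. The first term gives the lower order. The second gives the higher order whenever $p$ is a norm, which is immediate from (c) and (d). In addition, we show that (c) implies (d). Assumption (b) is never used. Of (a), only the interior location of the active points is needed, and only if the discrete constraints are restricted to the nodes.

The ideas behind this proof have a long history. Positive multipliers with spanning constraint gradients are the classical criterion for strong uniqueness, that is, for linear growth of the objective on the feasible set; see [7, 8], and [9] for the Newman–Shapiro theorem in Chebyshev approximation. Still [10] showed how the order of growth governs the convergence rate of discretized semi-infinite programs, and this is the closest earlier approach we know. Applied here, it would require a growth estimate and two auxiliary controls, one feasible for each of the two problems, as in the proof of the lower order in [1]. We need no separate growth estimate and only one auxiliary control, because we evaluate the multiplier rule directly at the possibly infeasible point $\bar u^h$. The remaining auxiliary control is the usual convex combination with a Slater point, cf. [1, 6]. Testing optimality systems with approximate solutions is familiar from [5], and related bounds for conic programs are derived from strict complementarity in [11].

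No result of [1] is used in our proofs. Apart from standard elliptic theory, we rely on the multiplier theorem for convex programs and on the known finite element estimates for the state equation. Section 2 fixes the setting, and Section 3 contains the error analysis. Boundary controls are treated in Section 4. In Section 5 we apply the results to a test problem from [1] for which (c) fails.

## 2. Problem setting and optimality conditions

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for those of $\mathbb R^M$. The setting is that of [1].

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^2$ is a convex polygon with boundary $\Gamma$, and $K\subset\Omega$ is compact. The operator

$$
Ay=-\sum_{j,k=1}^2\partial_k(a_{jk}\partial_jy)+a_0y
$$

is symmetric and uniformly elliptic, with $a_{jk}\in C^{1,\beta}(\Omega)$ and $0\le a_0\in C^{0,\beta}(\Omega)$ for some $\beta\in(0,1)$. Further data are $e_1,\dots,e_M\in C^{0,\beta}(\Omega)$, $y_d\in L^2(\Omega)$, $\kappa>0$, $b\in\mathbb R$, and bounds $-\infty\le u_a<u_b\le\infty$.

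Let $y_i\in H_0^1(\Omega)$ be the weak solution of $Ay_i=e_i$. By [12], $y_i\in H^2(\Omega)\subset C(\bar\Omega)$. The state belonging to $u\in\mathbb R^M$ is $y_u:=\sum_{i=1}^Mu_iy_i$. With $U_{ad}:=\{u\in\mathbb R^M: u_a\le u_i\le u_b\text{ for all }i\}$, the control problem reads

$$
(P)\qquad \min_{u\in U_{ad}} f(u):=\frac12\|y_u-y_d\|^2+\frac\kappa2|u|^2\quad\text{subject to}\quad y_u\le b\ \text{ on }K.
$$

**Assumption 2.2** (Slater condition). For some $u^\gamma\in U_{ad}$ and some $\gamma>0$, we have $y_{u^\gamma}\le b-\gamma$ on $K$.

The feasible set is then nonempty, closed and convex, and $f$ is strictly convex and coercive. Hence $(P)$ has a unique solution $\bar u$. We denote its state by $\bar y:=y_{\bar u}$ and the active set by

$$
K_0:=\{x\in K:\bar y(x)=b\}.
$$

**Definition 2.3.** A *multiplier* is a pair $(\mu,\eta)$, consisting of a finite nonnegative Borel measure $\mu$ on $K$ and a vector $\eta\in\mathbb R^M$, such that

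$$
\langle\nabla f(\bar u),w\rangle+\int_Ky_w\,d\mu+\langle\eta,w\rangle=0\qquad\forall w\in\mathbb R^M, \tag{2.1}
$$

$$
\mu(K\setminus K_0)=0,\qquad \eta_i>0\Rightarrow\bar u_i=u_b,\qquad \eta_i<0\Rightarrow\bar u_i=u_a. \tag{2.2}
$$

These are the usual Karush–Kuhn–Tucker conditions. The multipliers of the upper and lower control bounds are the positive and negative parts of $\eta$.

**Proposition 2.4.** *Under Assumptions 2.1 and 2.2, a multiplier exists.*

*Proof.* Problem $(P)$ is convex, and $y_{u^\gamma}-b$ is interior to the cone of nonpositive functions in $C(K)$. The multiplier theorem for convex programs [13, Section 8.3] therefore provides a measure $\mu\ge0$ with $\int_K(\bar y-b)\,d\mu=0$ such that $\bar u$ minimizes $f(u)+\int_K(y_u-b)\,d\mu$ over $U_{ad}$. Let $-\eta$ be the gradient of this function at $\bar u$. Then (2.1) holds, and minimality over the box $U_{ad}$ gives the sign conditions in (2.2). □

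## 3. Finite-element discretization and error estimates

Throughout this section, Assumptions 2.1, 2.2 and 3.1 are in force. The letter $c$ denotes constants that do not depend on $h$.

### 3.1. Discretization of the state equation

**Assumption 3.1.** The triangulations $\mathcal T^h$ of $\Omega$ form a conforming, shape regular and quasi-uniform family, where $h$ is the largest diameter of a triangle.

Let $y_i^h$ be the Galerkin approximation of $y_i$ by continuous piecewise linear functions on $\mathcal T^h$ that vanish on $\Gamma$. We put $y_u^h:=\sum_{i=1}^Mu_iy_i^h$ and measure the accuracy of the states by

$$
\varepsilon(h):=\max_{|u|\le1}\Big(\|y_u-y_u^h\|+\|y_u-y_u^h\|_{C(K)}\Big).
$$

The following two estimates concern the linear equations $Ay_i=e_i$ only. We quote the first from [14] and the second from [15]. They are also the starting point of [1].

**Proposition 3.2.** *For $i=1,\dots,M$ and all sufficiently small $h$,*

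$$
\|y_i-y_i^h\|\le ch^2,\qquad \|y_i-y_i^h\|_{C(K)}\le ch^2|\log h|.
$$

*In particular, $\varepsilon(h)\le ch^2|\log h|$.*

The discretized problem is

$$
(P^h)\qquad \min_{u\in U_{ad}} f^h(u):=\frac12\|y_u^h-y_d\|^2+\frac\kappa2|u|^2\quad\text{subject to}\quad y_u^h\le b\ \text{ on }K.
$$

### 3.2. Basic error estimate

We first bound the value of $f$ at the discrete solution.

**Lemma 3.3.** *For all sufficiently small $h$, Problem $(P^h)$ has a unique solution $\bar u^h$, and*

$$
|\bar u^h|\le R,\qquad f(\bar u^h)-f(\bar u)\le c\,\varepsilon(h),
$$

*with $R$ independent of $h$.*

*Proof.* Write $\varepsilon=\varepsilon(h)$, $r:=\max(|\bar u|,|u^\gamma|)$ and $t:=r\varepsilon/\gamma$. Let $h$ be so small that $\varepsilon\le1$ and $t\le1$. The control $v:=(1-t)\bar u+tu^\gamma\in U_{ad}$ satisfies

$$
y_v^h\le y_v+r\varepsilon\le b-t\gamma+r\varepsilon=b\quad\text{on }K.
$$

Thus $v$ is feasible for $(P^h)$. Consequently $\bar u^h$ exists and is unique, and it is bounded because $\frac\kappa2|\bar u^h|^2\le f^h(\bar u^h)\le f^h(v)\le c$.

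The difference $f^h(u)-f(u)=\frac12(y_u^h-y_u,\,y_u^h+y_u-2y_d)$ is of order $\varepsilon$, uniformly on bounded sets. Therefore $f^h(\bar u^h)\le f^h(v)$ and the convexity of $f$ yield

$$
f(\bar u^h)\le f(v)+c\varepsilon\le f(\bar u)+t\big(f(u^\gamma)-f(\bar u)\big)+c\varepsilon .
$$

Since $t=r\varepsilon/\gamma$, this is the assertion. □

With a multiplier $(\mu,\eta)$ we associate the seminorm

$$
p(w):=\int_K|y_w|\,d\mu+\sum_{i=1}^M|\eta_iw_i|,\qquad w\in\mathbb R^M. \tag{3.1}
$$

It does not depend on $h$.

**Theorem 3.4.** *Fix a multiplier, and let $p$ be its seminorm. Then, for all sufficiently small $h$,*

$$
\frac\kappa2|\bar u^h-\bar u|^2+p(\bar u^h-\bar u)\le c\,\varepsilon(h). \tag{3.2}
$$

*Proof.* Put $w:=\bar u^h-\bar u$ and $\varepsilon=\varepsilon(h)$. On $K_0$ we have $y^h_{\bar u^h}\le b=\bar y$, and hence

$$
y_w=y_{\bar u^h}-\bar y\le y_{\bar u^h}-y^h_{\bar u^h}\le R\varepsilon\quad\text{on }K_0. \tag{3.3}
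$$

Since $|s|=2\max(s,0)-s$ for real $s$, it follows that $|y_w|\le2R\varepsilon-y_w$ on $K_0$, and thus $\mu$-almost everywhere. Moreover, (2.2) and $\bar u^h\in U_{ad}$ give $|\eta_iw_i|=-\eta_iw_i$ for all $i$. Inserting both facts into (3.1) and using (2.1), we obtain

$$
p(w)\le2R\varepsilon\,\mu(K)-\int_Ky_w\,d\mu-\langle\eta,w\rangle=2R\varepsilon\,\mu(K)+\langle\nabla f(\bar u),w\rangle .
$$

On the other hand, expanding the quadratic function $f$ and applying Lemma 3.3 gives

$$
\langle\nabla f(\bar u),w\rangle+\frac\kappa2|w|^2\le f(\bar u^h)-f(\bar u)\le c\varepsilon .
$$

The sum of the last two inequalities is (3.2). □

**Corollary 3.5.** *For all sufficiently small $h$, the following holds.*

*(i) We have $|\bar u-\bar u^h|\le ch\sqrt{|\log h|}$.*

*(ii) If $p$ is a norm for at least one multiplier, then $|\bar u-\bar u^h|\le ch^2|\log h|$.*

*Proof.* Combine (3.2) with Propositions 2.4 and 3.2. For (ii), use that all norms on $\mathbb R^M$ are equivalent. □

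Part (i) is [1, Theorem 3.8].

### 3.3. Improved error estimate

It remains to check that the main hypothesis of [1] makes $p$ a norm. We call a point $x\in K$ *strongly active* if $\mu(\{x\})>0$ for every multiplier. We call an index $i\in\{1,\dots,M\}$ *strongly active* if $\eta_i\ne0$ for every multiplier.

**Assumption 3.6.** There are a set $\mathcal A$ of $M_A\ge0$ strongly active indices and $N_A\ge0$ distinct strongly active points $\bar x_1,\dots,\bar x_{N_A}$ such that $M=M_A+N_A$.

A constraint that is strongly active in the sense of [1] is also strongly active in the above sense. Hence Assumption 3.6 is implied by condition (c) of the introduction, which is [1, Assumption 3.22].

Let $\mathcal I:=\{1,\dots,M\}\setminus\mathcal A$, and consider the $N_A\times N_A$ matrix

$$
Y:=\big(y_i(\bar x_j)\big)_{i\in\mathcal I,\ j=1,\dots,N_A}.
$$

Its regularity is a hypothesis in [1], so the next lemma is not needed to recover the theorem of [1]. It removes this hypothesis by the reduction step known from Carathéodory's theorem.

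**Lemma 3.7.** *Under Assumption 3.6, the matrix $Y$ is regular.*

*Proof.* Suppose that $Y\xi=0$ with $\xi\neq0$. Define $\zeta\in\mathbb R^M$ by $\zeta_i:=-\sum_j\xi_jy_i(\bar x_j)$, so that $\zeta_i=0$ for $i\in\mathcal I$. If $(\mu,\eta)$ is a multiplier, then the pair

$$
\Big(\mu+s\sum_j\xi_j\delta_{\bar x_j},\ \eta+s\zeta\Big)
$$

satisfies (2.1) for every $s\in\mathbb R$.

The numbers $\mu(\{\bar x_j\})+s\xi_j$, $j=1,\dots,N_A$, and $\eta_i+s\zeta_i$, $i\in\mathcal A$, are nonzero at $s=0$, and at least one of them varies with $s$. Choose $s$ of least modulus such that one of them vanishes. None of them has changed sign, so the new measure is nonnegative and (2.2) still holds. The pair is therefore a multiplier, which contradicts strong activity. □

**Theorem 3.8.** *Let Assumptions 2.1, 2.2, 3.1 and 3.6 hold. Then there are $h_0>0$ and $c>0$ such that*

$$
|\bar u-\bar u^h|\le ch^2|\log h|\qquad\forall h\le h_0 .
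$$

*Proof.* Take any multiplier, and let $p(w)=0$. By strong activity, $w_i=0$ for $i\in\mathcal A$ and $y_w(\bar x_j)=0$ for $j=1,\dots,N_A$. Hence $Y^\top(w_i)_{i\in\mathcal I}=0$, and the regularity of $Y$ gives $w=0$. Thus $p$ is a norm, and Corollary 3.5(ii) applies. □

In computations, the state constraint is imposed at the nodes only. Let $(\hat P^h)$ be the problem obtained from $(P^h)$ by requiring $y_u^h\le b$ just at the nodes of $\mathcal T^h$ that lie in $K$.

**Corollary 3.9.** *If $K_0\subset\operatorname{int}K$, then Theorem 3.4, Corollary 3.5 and Theorem 3.8 also hold for the solution of $(\hat P^h)$, each under its stated assumptions.*

*Proof.* The control $v$ in Lemma 3.3 is feasible for $(\hat P^h)$, so the proof of that lemma is unchanged. After that, the discrete state constraint enters only in (3.3), at points of $K_0$. Since $K_0$ is a compact subset of $\operatorname{int}K$, for small $h$ each of its points lies in a triangle contained in $K$. On such a triangle the discrete optimal state is affine and at most $b$ at the vertices, hence at most $b$ throughout. □

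Theorem 3.8 and Corollary 3.9 contain [1, Theorem 3.23] for both discrete formulations considered there.

## 4. Boundary control problems

The differential equation was used above only to know that the states belong to $L^2(\Omega)$ and are continuous on $K$, and to bound $\varepsilon(h)$. The results therefore carry over to controls acting in a Dirichlet or Neumann boundary condition.

Let $y_1,\dots,y_M$ now be the states generated by $M$ fixed boundary data, and let $y_1^h,\dots,y_M^h$ be their approximations. Define $y_u$, $y_u^h$, $(P)$ and $(P^h)$ from these functions as before. As in [1, Section 4], the accuracy of the states is a hypothesis.

**Theorem 4.1.** *Suppose that all $y_i$ and $y_i^h$ belong to $L^2(\Omega)$ and are continuous on $K$, that Assumption 2.2 holds, and that*

$$
\|y_u-y_u^h\|+\|y_u-y_u^h\|_{C(K)}\le\alpha(h)\,|u|\qquad\forall u\in\mathbb R^M,
$$

*where $\alpha(h)\to0$ as $h\to0$. Then, for all sufficiently small $h$,*

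$$
|\bar u-\bar u^h|\le c\sqrt{\alpha(h)}.
$$

*If in addition Assumption 3.6 holds, or more generally $p$ is a norm for some multiplier, then*

$$
|\bar u-\bar u^h|\le c\,\alpha(h).
$$

*Proof.* The proofs of Proposition 2.4, Lemma 3.3 and Theorem 3.4 apply verbatim, with $\varepsilon(h)\le\alpha(h)$ in place of Proposition 3.2. Both estimates then follow from (3.2). Under Assumption 3.6, $p$ is a norm by the proofs of Lemma 3.7 and Theorem 3.8. □

This recovers [1, Theorem 4.3].

## 5. An example

The criterion of Corollary 3.5(ii) is strictly weaker than Assumption 3.6. We show this with Example $E_2$ of [1, Section 5.2]. Its data are $\Omega=(0,1)^2$, $K=[0.1,0.9]^2$, $A=-\frac1{4\pi^2}\Delta$, $M=1$, $U_{ad}=\mathbb R$, $\kappa=b=1$, and

$$
e_1(x)=\sin(2\pi x_1)\sin(2\pi x_2),\qquad y_d=e_1+4\pi^2\chi_{\{e_1\ge0\}} .
$$

Here $y_1=e_1/2$, the feasible set is $[-2,2]$, and $u^\gamma=0$ is a Slater point. Since

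$$
f'(2)=2-2\pi^2\int_{\{e_1\ge0\}}e_1\,dx=-2<0,
$$

the solution is $\bar u=2$. The active set consists of $(\frac14,\frac14)$ and $(\frac34,\frac34)$. By (2.1) and (2.2), the multipliers are exactly the pairs with $\eta=0$ and

$$
\mu=\mu_1\delta_{(1/4,1/4)}+\mu_2\delta_{(3/4,3/4)},\qquad \mu_1,\mu_2\ge0,\quad\mu_1+\mu_2=4 .
$$

Either weight may vanish, so no constraint is strongly active. Neither Theorem 3.8 nor [1, Theorem 3.23] applies directly.

However, every multiplier gives $p(w)=2|w|$, which is a norm. On meshes satisfying Assumption 3.1, Corollaries 3.5(ii) and 3.9 therefore yield $|\bar u-\bar u^h|\le ch^2|\log h|$ for both $(P^h)$ and $(\hat P^h)$. This agrees with the experimental orders near two reported in [1, Table 2].
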